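\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\def\CC{\mathcal{C}}
\def\EE{\mathbb{E}}
\def\err{\mathcal{E}}

\title{Two Looks Match the Best Cross up to the Rate $k^{-2}$:\\
Algorithmic Boosting for Every Hereditary Class of Bounded Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilateral sketch reconstructs a matrix from a few of its rows and columns, called a cross. A good cross is usually found by reading the whole matrix, or by many rounds of adaptive queries. How much is lost if we may look only twice? We answer this for every known class of matrices with entries in $[0,1]$ that is closed under selecting and repeating rows and columns. No low-rank structure is assumed. Suppose that the best cross of $k$ rows and columns, chosen with full knowledge of the matrix, has worst-case mean squared error $O(k^{-\beta})$ over the class. We prove that one look attains $\tilde O(k^{-\min(\beta,1)})$ and that two looks attain $\tilde O(k^{-\min(\beta,2)})$, whatever the size of the matrix. If $\beta$ is the best such exponent and the class contains a $2\times2$ matrix with exactly three equal entries, both exponents are optimal, and no number of further looks improves the second. The proof is a black-box reduction. For an $m\times n$ matrix it takes $(m+n)\,\mathrm{poly}(k)$ time when the underlying method is a polynomial-time adaptive algorithm, or a polynomial-time selection rule with an entrywise formula of CUR type.
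\end{abstract}

\section{Introduction}

Bilateral sketching stores some rows and columns of an $m\times n$ matrix $A$ and infers the other entries from them. Its accuracy depends on which rows and columns are stored. The strongest selection rules read all $mn$ entries \cite{DMM,BW}. Cheaper rules choose one row or column at a time, each depending on all the earlier ones \cite{Beb}.

Zhang, Liu, Zhang, Xiong, Xing and Ye \cite{CABS} proposed to look only twice. They draw a uniform pilot sample, and then choose a follow-up sample by weighted $k$-means on the pilot factors. In their experiments this cascade competes with quadratic-cost methods, and its gain persists when the reconstruction formula is changed. They called the effect \emph{algorithmic boosting}, and asked how large it is and how the two samples should be chosen. Their analysis compares two upper bounds on the error, so it leaves both questions open.

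How much can a second look gain, and is anything left for a third? One might expect the answer to depend on the algebra of the model. We show that it depends on one number. Consider any class of bounded matrices that is closed under selecting and repeating rows and columns. Let $\beta_*$ be the exponent at which its worst-case mean squared error decays when an observer who knows the matrix chooses the cross. Suppose that the class contains a $2\times2$ matrix with exactly three equal entries. Then the optimal exponents are
\[
\text{one look: }\min(\beta_*,1),\qquad
\text{two looks: }\min(\beta_*,2),\qquad
\text{unlimited looks: }\min(\beta_*,2).
\]
The condition on $2\times 2$ matrices is needed only for the lower bounds. The upper bounds hold at every finite budget and do not depend on $m$ or $n$.

The difficulty is that the pilot sample misses the rare rows and columns on which a good cross may rely, and a general class has no leverage scores to point to them. We build a pilot sketch that estimates, for each row and column, how far it can be trusted there. The follow-up sample is drawn where the pilot is least trusted. The final error is then a product of two factors of order $1/k$, one from each look.

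Our guarantees are worst-case over a known class that contains $A$, and queries return whole rows and columns. The output is a rule for evaluating entries and need not have low rank.

\section{Related Work}

\subsection{Quadratic-Cost Algorithms}

Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} showed that a nearly low-rank matrix has an accurate cross. Drineas, Mahoney and Muthukrishnan \cite{DMM} obtained relative-error CUR decompositions, and Boutsidis and Woodruff \cite{BW} reached the optimal size. Deshpande \emph{et al.} \cite{DRVW} showed that sampling by residual norms reduces the error geometrically over rounds. Our follow-up weights are inspired by theirs. All these methods inspect the entire matrix.

\subsection{Linear-Cost Algorithms}

Adaptive cross approximation \cite{Beb} takes linear time but uses a new round for every pivot. Guarantees for few rounds have relied on particular structure. Chiu and Demanet \cite{CD} assume incoherent factors. Cortinovis and Ying \cite{CY} analyze a uniform pilot followed by pivoting, for factors whose columns are incoherent or sparse. Krishnamurthy and Singh \cite{KS} estimate column norms in one pass and sample entries in a second, assuming incoherent columns. Sublinear algorithms are also known for positive semidefinite matrices \cite{MW} and distance matrices \cite{IVWW}. For bounded symmetric matrices, Bhattacharjee, Musco and Rutkowski \cite{BMR} obtain spectral error $\epsilon n$ from one look at $\tilde O(\log n/\epsilon^2)$ columns. We know of no earlier result that compares two looks with unlimited adaptivity for general classes.

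\subsection{Adaptivity and Compression}

For testing dense graphs, removing adaptivity at most squares the number of queries \cite{GT}. For general property testing, every extra round can help \cite{CG}. A cross is a form of sample compression \cite{LW}, and Coregliano and Opich \cite{CO} showed that compression on product spaces implies learnability from a random sample. That is the closest precedent for our one-look bound.

Our proof adapts several known tools. These are leave-one-out prediction \cite{HLW}, the exponential mechanism \cite{MT}, boosting \cite{FS} and its use for compression \cite{MY}, boosting by medians as in \cite{HKS}, Marton's sequential coupling \cite{Mar}, and the degree peeling of Parnas and Ron \cite{PR}. The pilot and follow-up architecture is from \cite{CABS}.

\section{Theoretic Analysis of Sketching in Few Looks}

\subsection{Hereditary Classes and the Best Cross}

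A class $\CC$ of finite matrices with entries in $[0,1]$ is \emph{hereditary} if $A\in\CC$ implies $A_{[I,J]}\in\CC$ for all nonempty lists $I$ of rows and $J$ of columns. Lists may repeat and reorder indices. Every model $A_{ij}=\phi(p_i,q_j)$ with freely chosen latent points defines such a class, whether $\phi$ is fixed or ranges over a family. A \emph{line} is a row or a column. The error of an estimate is
\[
\err(A,\hat A)=\|A-\hat A\|_F^2/(mn).
\]

A \emph{look} reads a batch of lines, chosen using the results of earlier looks. Let $R_t(k)$ be the infimum of $\sup_{A\in\CC}\EE\,\err(A,\hat A)$ over randomized algorithms that read at most $k$ rows and $k$ columns in total, in at most $t$ looks. The algorithm knows $\CC$, $m$ and $n$. The case $t=\infty$ is full adaptivity.

An \emph{$a$-cross} $z$ is a set of at most $a$ rows and at most $a$ columns. A \emph{decoder} is any map $\mathrm{Dec}$ from the dimensions, the cross $z$ and its entries $A|_z$ to an estimate of $A$. The \emph{cross width} of $\CC$ is
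\[
w(a)=\inf_{\mathrm{Dec}}\ \sup_{A\in\CC}\ \min_{a\text{-crosses }z}\ \err\big(A,\mathrm{Dec}(z,A|_z)\big).
\]
Here the cross is chosen with full knowledge of $A$. This benchmark is at least as strong as full adaptivity:
\begin{equation}\label{eq:order}
w(k)\le R_\infty(k)\le\dots\le R_2(k)\le R_1(k).
\end{equation}
To see the first inequality, fix an adaptive algorithm. The set of random seeds for which it reads exactly $z$ depends on $A$ only through $A|_z$, and so do its outputs for those seeds. Let $\mathrm{Dec}$ be the average of these outputs, and use the convexity of $\err$.

\subsection{An Error Bound for Every Class}

Our main result is a converse to (\ref{eq:order}).

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every hereditary class of matrices with entries in $[0,1]$ and every $k\ge2$,
\begin{align}
R_2(k)&\le \frac{C\log^{14}k}{k^2}\Big(1+\max_{1\le a\le k}a^2\,w(a)\Big),\label{eq:two}\\
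R_1(k)&\le \frac{C\log^{7}k}{k}\Big(1+\max_{1\le a\le k}a\,w(a)\Big).\label{eq:one}
\end{align}
\end{theorem}

In particular, $w(a)=O(a^{-\beta})$ gives $R_t(k)=\tilde O(k^{-\min(\beta,t)})$ for $t=1,2$. From here on, $\tilde O$ hides only powers of $\log k$. The proof of Theorem~\ref{thm:main} is in Section~\ref{s:proof1}.

\section{The Cascaded Framework}

Let $K\le k$ be a power of two of order $k/\log^2k$, and put
\[
\lambda=\ln K,\qquad \tau=12\lambda,\qquad
\Delta=1+\max_{a\le k}a^2w(a),\qquad \Lambda=C_1\Delta,
\]
where $C_1\ge1$ is the constant of Proposition~\ref{p:train}. The routine \texttt{sketching}$(\mu,\nu)$ takes one look, drawing rows from a distribution $\mu$ and columns from a distribution $\nu$. It returns an estimate $G$ and a \emph{level} $\ell\in\{\frac12,1,2,4,\dots,K\}$ for each line. The level of an entry is $\ell(x,y)=\min(\ell(x),\ell(y))$. One should read $\Lambda/\ell(x,y)$ as a tolerance for the squared error at that entry. Accordingly we split
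\begin{equation}\label{eq:split}
(G-A)^2=\frac{\Lambda}{\ell}\,f+\eta,\qquad
f=\min\Big(1,\frac{\ell\,(G-A)^2}{\Lambda}\Big),\qquad
\eta=\Big((G-A)^2-\frac\Lambda\ell\Big)_+ ,
\end{equation}
where all operations are entrywise.

\medskip
\noindent\textbf{Algorithm 1: Two-look cascade.}
\begin{enumerate}
\item \emph{Pilot sketching.} With $\mu,\nu$ uniform, run $(G,\ell)=\texttt{sketching}(\mu,\nu)$. In the same look, read $K$ uniform test rows and $K$ uniform test columns.
\item \emph{Weighting.} Give each row $x$ the weight
\[
\omega(x)=\tau+\frac K{\ell(x)}+\sum_{\text{test columns }y}f(x,y),
\]
and set $\mu^*=\frac12\mu+\frac12\,\omega\mu/\!\int\omega\,d\mu$. Define $\omega(y)$ and $\nu^*$ for the columns in the same way.
\item \emph{Follow-up sketching.} Run $(G^*,\ell^*)=\texttt{sketching}(\mu^*,\nu^*)$.
\item \emph{Output.} Let $\hat A_{xy}=G^*_{xy}$ if $\ell^*(x,y)\ge\ell(x,y)$, and $\hat A_{xy}=G_{xy}$ otherwise.
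\end{enumerate}

\subsection{The \texttt{sketching} Routine}

The routine works independently at each \emph{scale} $a=1,2,4,\dots,K$. It samples $K$ rows and $K$ columns, and fits to their intersection an estimate $H_a$ that depends on only $O(a\lambda)$ of these lines (Section~\ref{s:train}). It then uses $O(K\lambda)$ further random lines to \emph{flag} the lines on which $H_a$ is unreliable (Section~\ref{s:flag}). All samples are independent draws from $\mu$ and $\nu$, so they form one look.

The level of a line is the largest scale $a$ such that the line is flagged at no scale up to $a$. It is $\frac12$ if the line is flagged at scale $1$. The estimates are combined entry by entry. Put $G_{1/2}=0$, and let $G_{2a}$ be the point nearest to $H_{2a}$ in the interval
\begin{equation}\label{eq:clip}
\big[\,G_a-\sqrt{\Lambda/a},\ G_a+\sqrt{\Lambda/a}\,\big].
\end{equation}
At an entry of level $a$, the routine returns $G=G_a$.

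\begin{prop}\label{p:routine}
For all $A\in\CC$ and all $\mu,\nu$, the routine reads $O(K\lambda^2)$ lines and satisfies
\[
\EE\Big[\int\frac{d\mu}{\ell(x)}+\int\frac{d\nu}{\ell(y)}\Big]=O\Big(\frac{\lambda^4}K\Big),\quad
\EE\!\iint f\,d\mu\,d\nu=O\Big(\frac{\lambda^5}K\Big),\quad
\EE\!\iint \eta\,d\mu\,d\nu=O\Big(\frac{\Lambda\lambda^4}{K^2}\Big).
\]
\end{prop}

\subsection{Algorithmic Boosting Property}

Define the exponents
\[
\beta_t=\liminf_{k\to\infty}\frac{-\log R_t(k)}{\log k},\qquad
\beta_*=\liminf_{k\to\infty}\frac{-\log w(k)}{\log k}.
\]
Call a $2\times2$ matrix a \emph{spike} if exactly three of its entries are equal.

\begin{theorem}\label{thm:exp}
For every hereditary class of matrices with entries in $[0,1]$, and every $2\le t\le\infty$,
\[
\min(\beta_1,1)=\min(\beta_*,1),\qquad \min(\beta_t,2)=\min(\beta_*,2).
\]
If the class contains a spike, then
\[
\beta_1=\min(\beta_*,1),\qquad \beta_2=\beta_3=\dots=\beta_\infty=\min(\beta_*,2).
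\]
\end{theorem}

For a class with a spike, the second look therefore improves the exponent exactly when $\beta_*>1$. It doubles the exponent when $\beta_*\ge2$. A third look never improves it.

Theorem~\ref{thm:main} counts queries only, since its decoder is arbitrary. The reduction is also fast for two common kinds of method.
\begin{itemize}
\item An \emph{adaptive scheme} is an algorithm that reads at most $a$ rows and $a$ columns, in any number of looks. Its error is measured in expectation.
\item A \emph{local scheme} reads all of an $N\times N$ input $B$. It outputs lists $I,J$ of at most $a$ rows and columns, and a message of $O(a\log N)$ bits. Its estimate of $B_{xy}$ is a fixed function of $N$, the message, $B_{[I,J]}$, $B_{[x,J]}$ and $B_{[I,y]}$. Its error bound must hold on every run. Any selection rule followed by the pseudo-skeleton formula $B_{[x,J]}B_{[I,J]}^\dagger B_{[I,y]}$ has this form.
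\end{itemize}

\begin{theorem}\label{thm:time}
Suppose that an adaptive or local scheme runs in polynomial time and has known error at most $\epsilon_a$ on a hereditary class $\CC$, for each $a\le k$. Then the bounds (\ref{eq:two}) and (\ref{eq:one}), with $\epsilon_a$ in place of $w(a)$ and one more factor $\log k$, are attained by algorithms that take $(m+n)\,\mathrm{poly}(k)$ time. Afterwards they return any entry of $\hat A$ in $\mathrm{poly}(k)$ time.
\end{theorem}

Time means the expected number of arithmetic operations. The proofs of Theorems~\ref{thm:exp} and~\ref{thm:time} are in Sections~\ref{s:proof2} and~\ref{s:proof3}.

\section{Examples}

\paragraph{Spectral decay.}
Suppose that every matrix in a hereditary class has a rank-$r$ approximation with error $O(r^{-\beta})$, for all $r$. We use two results of \cite{DMM}. By their Theorem~1, with constant probability, $O(r\log r)$ sampled columns span an approximation whose Frobenius error is at most twice that of the best rank-$r$ matrix. By their Theorem~5, with constant probability, least squares on $c$ columns loses at most another factor $2$ when solved on $O(c\log c)$ sampled and reweighted rows. The row probabilities need only be at least half the normalized leverage scores, so they can be fractions with denominator at most $2N$.

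Sending the row weights as the message, and repeating until the size and error bounds hold, gives a local scheme. Theorem~\ref{thm:time} then yields error $\tilde O(k^{-\min(\beta,2)})$ in two looks, in time linear in $m+n$, with no incoherence assumption.

For instance, Monge matrices with entries in $[0,1]$ and unknown row and column orders admit $\beta=3$ \cite[Proposition~6]{HMRR}. They form a hereditary class that contains a spike. By the lower bounds in Section~\ref{s:proof2}, their optimal error is $\tilde\Theta(1/k)$ in one look and $\tilde\Theta(1/k^2)$ in two or more.

\paragraph{Nonlinear models.}
Let $A_{ij}=\phi(L_{ij})$, where $\phi$ is a known injection into $[0,1]$ and $L$ has rank at most $r$. Inverting $\phi$ and applying the pseudo-skeleton formula shows that $w(a)=0$ for $a\ge r$. So two looks give error $\tilde O(r^2/k^2)$. This covers rectangular Gaussian kernel matrices of unknown points in $\mathbb R^d$, at any bandwidth, with $r=d+2$. No rank-$k$ output can reach this rate. The class contains matrices arbitrarily close to the $2k\times2k$ identity, whose best rank-$k$ error is $1/(4k)$.

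\paragraph{Classes where adaptivity does not help.}
Suppose that $\CC$ contains all comparison matrices $A_{ij}=\mathbf 1[p_i\ge q_j]$. Permuted monotone matrices and sign patterns of rank-$r$ matrices, $r\ge2$, are examples. Take $m=n=4k$, $q_j=j$ and $p_i=i\pm\frac13$ with independent fair signs. The diagonal then consists of independent fair bits, and at least $2k$ of them stay unread. Hence $R_\infty(k)\ge1/(32k)$, and Theorem~\ref{thm:exp} gives $\beta_1=\beta_\infty=\beta_*$. In every such class, one uniform sample attains the exponent of the best cross.

\section{Conclusion and Future Work}

For hereditary classes of bounded matrices, two looks attain the error exponent of the best cross up to the value $2$. When the class contains a spike, no algorithm can pass that value. We have not optimized the logarithmic factors. Two questions remain open: whether $t$ looks always attain $\min(\beta_\infty,t)$ in classes without a spike, and whether a similar reduction holds for matrices that are only close to the class in mean square.

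\begin{thebibliography}{99}\footnotesize
\bibitem{Beb} M. Bebendorf. Approximation of boundary element matrices. \emph{Numer. Math.}, 2000.
\bibitem{BMR} R. Bhattacharjee, C. Musco, D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.
\bibitem{BW} C. Boutsidis, D. Woodruff. Optimal CUR matrix decompositions. arXiv:1405.7910.
\bibitem{CG} C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. \emph{CCC}, 2017.
\bibitem{CD} J. Chiu, L. Demanet. Sublinear randomized algorithms for skeleton decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem{CO} L. Coregliano, W. Opich. High-arity sample compression. arXiv:2605.12465.
\bibitem{CY} A. Cortinovis, L. Ying. A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations. arXiv:2402.13975.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
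\bibitem{DMM} P. Drineas, M. Mahoney, S. Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2008. arXiv:0708.3696.
\bibitem{FS} Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{GT} O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. \emph{Random Struct. Algorithms}, 2003.
\bibitem{GTZ} S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 1997.
\bibitem{HKS} S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019.
\bibitem{HLW} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 1994.
\bibitem{HMRR} J.-C. H\"utter, C. Mao, P. Rigollet, E. Robeva. Estimation of Monge matrices. \emph{Bernoulli}, 2020. arXiv:1904.03136.
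\bibitem{IVWW} P. Indyk, A. Vakilian, T. Wagner, D. Woodruff. Sample-optimal low-rank approximation of distance matrices. \emph{COLT}, 2019.
\bibitem{KS} A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.
\bibitem{LW} N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{MY} S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.
\bibitem{MW} C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. \emph{FOCS}, 2017.
\bibitem{PR} M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theor. Comput. Sci.}, 2007.
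\bibitem{CABS} K. Zhang, C. Liu, J. Zhang, H. Xiong, E. Xing, J. Ye. Seeing the forest from the trees in two looks: matrix sketching by cascaded bilateral sampling. arXiv:1607.07395.
\end{thebibliography}

\section{Proof of Theorem 1}\label{s:proof1}

The theorem is trivial for bounded $k$, so we take $K$ large. All estimates are clipped to $[0,1]$, and all implied constants are absolute. We use one tail bound. If $S$ is a sum of independent $[0,1]$ variables and $\EE S=\sigma$, then $\EE e^S\le e^{2\sigma}$ and $\EE e^{-S}\le e^{-\sigma/2}$. Hence, except with probability $2K^{-12}$,
\begin{equation}\label{eq:ch}
\sigma/2-\tau\le S\le2\sigma+\tau .
\end{equation}
In Sections~\ref{s:loo}--\ref{s:flag} we fix a scale $a\le K$ and a number $\epsilon>w(a)$.

\subsection{Predicting One Hidden Entry}\label{s:loo}

The best cross may depend on the entry that we wish to predict. The first step removes this dependence, at the price of excusing the errors on a few lines. Let $u=c_0a$ for a large absolute integer $c_0$, and let $s=2u+1$.

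\begin{prop}\label{p:loo}
There are functions $\Phi(B,i,j,\xi)\in[0,1]$ and $\chi(B,i,j,\xi)\in\{0,1\}$ of an $s\times s$ matrix, a position and a random seed, such that $\Phi$ does not depend on $B_{ij}$ and the following holds. For each $s\times s$ matrix $B\in\CC$ there are numbers $b_i,b'_j\ge0$ with
\[
\sum_{i,j}\EE\big[(1-\chi)(\Phi-B_{ij})^2\big]\le6s^2\epsilon,\qquad
\EE\,\chi(B,i,j,\xi)\le b_i+b'_j,\qquad
\sum_ib_i+\sum_jb'_j\le\frac s{1000}.
\]
\end{prop}

\begin{proof}
Fix a decoder that attains error at most $\epsilon$. Let $\mathcal Z$ be the set of $a$-crosses of $B$, so that $\ln|\mathcal Z|\le2a\ln(es/a)$. For $z\in\mathcal Z$, let $E^z$ be the matrix of squared errors of $\mathrm{Dec}(z,B|_z)$. Let $D_z$ be a smallest set of lines whose deletion leaves $E^z$ with sum at most $s^2\epsilon$, and put $d(z)=|D_z|$.

Consider the distribution $P(z)\propto e^{-d(z)}$. Some cross has $d(z)=0$, so the entropy of $P$ satisfies
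\[
\ln|\mathcal Z|\ \ge\ \EE_P\,d+\ln\sum_z e^{-d(z)}\ \ge\ \EE_P\,d .
\]
Call a line \emph{heavy} if $z\sim P$ contains it with probability more than $1/4$. There are at most $8a$ heavy lines.

Define $d_{ij}(z)$ like $d(z)$, after setting $E^z_{ij}$ to zero. Then $d-1\le d_{ij}\le d$. Let $P_{ij}(z)\propto e^{-d_{ij}(z)}$ on the crosses that contain neither row $i$ nor column $j$. Use the seed to draw $z\sim P_{ij}$, and let $\Phi$ be entry $(i,j)$ of $\mathrm{Dec}(z,B|_z)$. Neither step uses $B_{ij}$. Let $\chi=1$ exactly when row $i$ or column $j$ is heavy or belongs to $D_z$.

If neither line is heavy, then $z\sim P$ avoids both with probability at least $1/2$. Hence $P_{ij}\le2eP\le6P$. The first sum in the proposition is thus at most $6$ times the $P$-average of the sum of $E^z$ outside $D_z$, which is at most $6s^2\epsilon$. Finally, take
\[
b_i=\mathbf 1[\text{row $i$ is heavy}]+6P(\text{row }i\in D_z),
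\]
and define $b'_j$ likewise. These numbers bound $\EE\chi$ as required. They add up to at most $8a+12a\ln(es/a)$, which is at most $s/1000$ for large $c_0$.
\end{proof}

\subsection{Training on a Sample}\label{s:train}

Next we turn a bound on the average error into bounds on every entry and every line of a sample.

\begin{prop}\label{p:train}
There is an absolute constant $C_1\ge1$ for which the following holds with $g=C_1a\epsilon$. Given any $K$ rows and $K$ columns of $A\in\CC$, with intersection $M$, a randomized procedure computes an estimate $H$ of $A$ such that:
\begin{enumerate}
\item[(a)] $H$ is determined by the random bits of the procedure and by a list of $O(a\lambda)$ of the given lines.
\item[(b)] With probability at least $1-K^{-10}$, the squared errors of $H$ on $M$ are at most $g$, and their mean along each line of $M$ is at most $g/a$.
\end{enumerate}
\end{prop}

\begin{proof}
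\emph{A weak predictor.} Let $\pi$ be a distribution on the entries of $M$. Let $p$ be the average of its row marginal and the uniform distribution on the rows of $M$. Define $q$ likewise for the columns. Independently draw $u$ entries from $\pi$, $u$ rows from $p$ and $u$ columns from $q$. Each drawn entry supplies its row and its column, so we obtain a \emph{context} of $2u$ rows and $2u$ columns. Also draw two uniform permutations of $\{1,\dots,s\}$ and a seed $\xi$.

For any entry $(x,y)$ of $A$, append row $x$ and column $y$ to the context and apply the permutations. By heredity, the resulting $s\times s$ matrix $B$ lies in $\CC$. Let $h(x,y)$ and $\chi(x,y)$ be the values of $\Phi$ and $\chi$ at the position of the appended entry. Computing $h$ requires only the context lines. Write $E_h=(1-\chi)(h-A)^2$.

Suppose first that $(x,y)\sim\pi$. It is then exchangeable with the $u$ drawn entries. Given $B$ and the set of these $u+1$ positions, its position is uniform in the set. The positions lie in distinct rows and columns of $B$, so Proposition~\ref{p:loo} gives
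\[
\EE\chi\le\frac{s}{1000(u+1)}\le\frac2{1000},\qquad
\EE E_h\le\frac{6s^2\epsilon}{u+1}\le12s\epsilon .
\]
Suppose instead that $(x,y)\sim p\otimes q$. Then $x$ is exchangeable with the $u$ rows drawn from $p$, and $y$ with the $u$ columns drawn from $q$. Its position is conditionally uniform among $(u+1)^2$ positions, so $\EE E_h\le24\epsilon$. Moreover,
\[
p\otimes q\ \ge\ \tfrac14\big(\pi_{\rm row}\otimes\mathrm{unif}+\mathrm{unif}\otimes\pi_{\rm col}\big).
\]
So for $(x,y)\sim\pi$, the means of $E_h$ along row $x$ and column $y$ of $M$ have expected sum at most $96\epsilon$.

Put $\rho=10^5\epsilon$. Say that $h$ \emph{serves} an entry $(x,y)$ of $M$ if $\chi(x,y)=0$, $E_h(x,y)\le s\rho$, and both of these means are at most $\rho$. Markov's inequality gives
\begin{equation}\label{eq:weak}
\EE\,\pi(\text{entries not served})\le0.002+108\cdot10^{-5}\le1/255 .
\end{equation}

\emph{Boosting.} Run $T=12\log_2K$ rounds. In each round, give an entry of $M$ the weight $256^{v}$, where $v$ counts the earlier rounds in which it was not served. Draw a weak predictor for the normalized weights, using fresh randomness. Let $H$ be the entrywise median of $h_1,\dots,h_T$. It is determined by the $T$ contexts, permutations and seeds, which proves (a).

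By (\ref{eq:weak}), the expected total weight at the end is at most $K^22^T$. An entry left unserved in at least $T/4$ rounds has weight at least $4^T$. So, with probability at least $1-K^22^{-T}=1-K^{-10}$, there is no such entry.

Assume this event. At each entry, at least $T/2$ predictors err by at least as much as $H$, and at least $T/4$ of them serve the entry. Therefore, on $M$,
\[
(H-A)^2_{xy}\le s\rho,\qquad
(H-A)^2_{xy}\le\frac4T\sum_{t:\ h_t\text{ serves }(x,y)}E_{h_t}(x,y).
\]
A predictor that serves some entry of a line has mean $E_h$ at most $\rho$ on that line. So the mean of $(H-A)^2$ on each line of $M$ is at most $4\rho$. This proves (b) with $C_1=3\cdot10^5c_0$.
\end{proof}

\subsection{Flagging Unreliable Lines}\label{s:flag}

The estimate $H$ depends on its training sample. The next proposition finds a second sample that is independent of $H$ and lies almost entirely inside the first.

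\begin{prop}\label{p:ghost}
Let $Z_1,\dots,Z_N$ be independent, with laws $P_i$ on finite sets. Let $\kappa=\kappa(Z)$ take values in a finite set $\mathcal K$, where each value names a set $S_\kappa$ of at most $n_0$ coordinates. Put $V=(\kappa,Z_{S_\kappa})$. On an extended probability space there are $Z'_1,\dots,Z'_N$ such that $V,Z'_1,\dots,Z'_N$ are independent, $Z'_i$ has law $P'_i=\frac12P_i+\frac12\delta_\bot$ for a blank symbol $\bot$, and
\[
\EE\,\big|\{i:Z'_i\notin\{Z_i,\bot\}\}\big|\le n_0+\ln|\mathcal K| .
\]
\end{prop}

\begin{proof}
Given $V=(\kappa,z)$, the coordinates outside $S_\kappa$ follow their product law conditioned on an event of probability
\[
\theta(\kappa,z)=\Pr[\kappa(Z)=\kappa\mid Z_{S_\kappa}=z].
\]
Their relative entropy with respect to the product law is $\ln(1/\theta)$. Since $\Pr[V=(\kappa,z)]=\Pr[Z_{S_\kappa}=z]\,\theta(\kappa,z)$, we have $\EE[1/\theta(V)]\le|\mathcal K|$. Let $Q_i$ be the law of $Z_i$ given $V,Z_1,\dots,Z_{i-1}$. The chain rule and Jensen's inequality give
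\[
\EE\sum_{i\notin S_\kappa}\mathrm{KL}(Q_i\|P_i)\le\ln|\mathcal K| .
\]

Generate $V$ first. Then generate the pairs $(Z_i,Z'_i)$ in order, each from a maximal coupling of $Q_i$ and $P'_i$. This gives $(V,Z)$ its original law. The conditional law of $Z'_i$ given the past is always $P'_i$, which proves the independence. The conditional probability that $Z'_i\notin\{Z_i,\bot\}$ is
\[
\sum_z\big(P_i(z)/2-Q_i(z)\big)_+\le\mathrm{KL}(Q_i\|P_i),
\]
because $(\frac12-t)_+\le t\ln t-t+1$ for all $t\ge0$. Sum over $i\notin S_\kappa$, and count the other coordinates trivially.
\end{proof}

The \emph{mass} of a set of rows, columns or entries refers to $\mu$, $\nu$ or $\mu\otimes\nu$.

\begin{prop}\label{p:flag}
From $O(K\lambda)$ independent rows drawn from $\mu$ and columns drawn from $\nu$, one can compute an estimate $H$ and a set of flagged lines with the following properties, where $E=(H-A)^2$ and $g=C_1a\epsilon$.
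\begin{enumerate}
\item[(a)] The flagged lines have expected mass $O(a\lambda^3/K)$.
\item[(b)] The entries with $E>g$ and with both lines unflagged have expected mass $O(a\lambda^3/K^2)$.
\item[(c)] There is a random set of \emph{lost} lines, containing each line with probability at most $K^{-11}$, such that every row $x$ that is neither flagged nor lost satisfies
\[
\int_{y\text{ unflagged}}\min(E_{xy},g)\,d\nu(y)=O(\lambda g/a).
\]
The same holds for columns.
\end{enumerate}
\end{prop}

\begin{proof}
Obtain $H$ from Proposition~\ref{p:train}, applied to $K$ random rows and $K$ random columns. Define
\[
F_{xy}=\begin{cases}1&\text{if }E_{xy}>g,\\ aE_{xy}/(2Kg)&\text{otherwise.}\end{cases}
\]
Then $0\le F\le1$ and $\min(E,g)\le(2Kg/a)F$. If training succeeds, every line of $F$ restricted to the training sample has sum at most $1/2$.

\emph{The procedure.} Let $t_j=K2^{-j}$, and let $j_0$ be the last index with $t_j\ge20\tau$. We run phases $j=1,\dots,j_0$. Let $F_j$ be $F$ with the lines flagged before phase $j$ set to zero. In phase $j$, draw $K$ fresh rows and $K$ fresh columns. Flag each row of $A$ whose sum of $F_j$ over the fresh columns exceeds $t_j$. Flag columns by the symmetric rule. These sums involve only entries that have been read.

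For a row $x$, the sum in phase $j$ has conditional mean $\sigma_j(x)=K\int F_j(x,y)\,d\nu(y)$. Define $\sigma_j$ likewise for columns. Call a line lost if its sum violates (\ref{eq:ch}) in some phase. This has probability at most $2j_0K^{-12}\le K^{-11}$. A line that is not lost satisfies
\begin{equation}\label{eq:deg}
\sigma_j\le8t_j\quad(1\le j\le j_0+1),\qquad
\sigma_j\ge(t_j-\tau)/2\quad\text{if it is flagged in phase }j .
\end{equation}
The second claim is immediate from (\ref{eq:ch}). For the first, $\sigma_1\le K=2t_1$, and $\sigma_j=0$ for a line flagged earlier. Any other line passed phase $j-1$, so $\sigma_j\le\sigma_{j-1}\le2(t_{j-1}+\tau)\le8t_j$. Since $t_{j_0+1}<20\tau$, the case $j=j_0+1$ proves (c).

\emph{A ghost sample.} Condition on the random bits used in training. Apply Proposition~\ref{p:ghost} to the $2K$ training lines, with $\kappa$ the list of positions of the lines in Proposition~\ref{p:train}(a). Here $n_0=O(a\lambda)$ and $\ln|\mathcal K|=O(a\lambda^2)$. Call the non-blank $Z'_i$ \emph{ghost lines}, counted with multiplicity. They are independent of $H$ and of the samples drawn in the phases, and hence of the flags. Let $D$ be the set of ghost lines that differ from their training counterparts. Then
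\[
\EE|D|=O(a\lambda^2).
\]

Given $H$, the phases and the ghost rows, the sum of $F_j$ along a ghost row, over the ghost columns, is a sum of independent variables with mean $\sigma_j/2$. The symmetric statement holds for ghost columns. Except with probability $O(K^{-10})$, training succeeds, no ghost line is lost, and all these sums for $j\le j_0+1$ obey (\ref{eq:ch}). On this event, (\ref{eq:deg}) gives three facts about the submatrix formed by the ghost lines.
\begin{enumerate}
\item[(i)] Each line has $F_j$-sum at most $8t_j+\tau\le9t_j$, for $j\le j_0+1$.
\item[(ii)] Each line flagged in phase $j$ has $F_j$-sum at least $(t_j-\tau)/8-\tau\ge t_j/16+1/2$.
\item[(iii)] After deleting $D$, each line has $F$-sum at most $1/2$, because what remains is part of the training sample.
\end{enumerate}

By (ii) and (iii), a ghost line outside $D$ that is flagged in phase $j$ receives at least $t_j/16$ of its sum from lines in $D$. By (i), there are at most $144|D|$ such lines. So at most $(144j_0+1)|D|$ ghost lines are flagged altogether. By independence, the expected number of flagged ghost lines is $K/2$ times the expected flagged mass. The exceptional event adds only $O(K^{-9})$ to the expected number. This proves (a).

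By (iii), every ghost entry with $F_{j_0+1}=1$ lies on a line of $D$. By (i), there are at most $180\tau|D|$ such entries. Their expected number is $K^2/4$ times the expected mass in (b), and the exceptional event adds $O(K^{-8})$. This proves (b).
\end{proof}

\subsection{Combining the Scales}

\begin{proof}[Proof of Proposition~\ref{p:routine}]
At scale $a$, apply Proposition~\ref{p:flag} with $\epsilon=\Delta/a^2>w(a)$, so that $g=g_a:=\Lambda/a$. The $O(\lambda)$ scales read $O(K\lambda^2)$ lines. A line of level $a<K$ is flagged at scale $2a$. Hence, for every level $a$,
\begin{equation}\label{eq:level}
\EE\big[\mu\{\ell(x)=a\}+\nu\{\ell(y)=a\}\big]=O(a\lambda^3/K),
\end{equation}
the case $a=K$ being trivial. Dividing by $a$ and summing gives the first bound.

Say that an entry \emph{fails at} a scale $b$ if $b\le\ell(x,y)$ and $(H_b-A)^2>g_b$ there. By Proposition~\ref{p:flag}(b), such entries have expected mass $O(b\lambda^3/K^2)$.

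If $|G_a-A|\le\sqrt{g_a}$ at an entry, then the interval (\ref{eq:clip}) contains the true value, and so $|G_{2a}-A|\le|H_{2a}-A|$. The hypothesis holds for $a=\frac12$, since $g_{1/2}=2\Lambda\ge1$. By induction, an entry of level $a\ge1$ that never fails has
\[
(G-A)^2\le(H_a-A)^2\le g_a .
\]
Thus $\eta=0$ at every entry that never fails. If an entry first fails at $b$, then $|G_{b/2}-A|\le\sqrt{g_{b/2}}$. The later steps move the estimate by at most $\sqrt{g_{b/2}}\,(1+2^{-1/2}+2^{-1}+\cdots)$, so $(G-A)^2\le40\Lambda/b$. Summing over $b$ gives the third bound:
\[
\EE\iint\eta\,d\mu\,d\nu\le\sum_b\frac{40\Lambda}{b}\,O\Big(\frac{b\lambda^3}{K^2}\Big)=O\Big(\frac{\Lambda\lambda^4}{K^2}\Big).
\]

For the second bound, use $f\le1$ on the entries that fail, have level $\frac12$, or lie on a line lost at some scale. Their expected mass is $O(\lambda^3/K)$. Any other entry, of level $a$, has
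\[
f\le\min\big((H_a-A)^2,g_a\big)/g_a .
\]
Both of its lines are unflagged at scale $a$, and one of them has level $a$. By Proposition~\ref{p:flag}(c), the integral over such entries along that line is $O(\lambda/a)$. Multiplying by (\ref{eq:level}) and summing over $a$ gives $O(\lambda^5/K)$.
\end{proof}

\subsection{Combining the Looks}

We now analyze Algorithm~1, so $\mu$ and $\nu$ are uniform. Let $\Omega=\int\omega\,d\mu+\int\omega\,d\nu$. Proposition~\ref{p:routine} gives $\EE\,\Omega=O(\lambda^5)$. By construction, $\mu^*\ge\frac12\max(1,\omega/\Omega)\,\mu$, and likewise for $\nu^*$. Since $\max(\omega(x),\omega(y))\ge K/\ell(x,y)$, it follows that
\begin{equation}\label{eq:change}
\mu(x)\nu(y)\le\frac{4\Omega\,\ell(x,y)}K\,\mu^*(x)\nu^*(y).
\end{equation}

\emph{Entries taken from the follow-up.} Here $\ell\le\ell^*\le K$. By (\ref{eq:change}), and by (\ref{eq:split}) for the follow-up sketch,
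\[
\iint_{\ell\le\ell^*}(G^*-A)^2\,d\mu\,d\nu
\le\frac{4\Omega}K\iint\big(\Lambda f^*+K\eta^*\big)\,d\mu^*d\nu^* .
\]
Given the first look, Proposition~\ref{p:routine} applies to $(\mu^*,\nu^*)$. It bounds the conditional expectation of the right side by $O(\Omega\Lambda\lambda^5/K^2)$.

\emph{Entries taken from the pilot.} Here $\ell^*<\ell$, so
\[
(G-A)^2_{xy}\le\eta(x,y)+\Lambda f(x,y)\Big(\frac1{\ell^*(x)}+\frac1{\ell^*(y)}\Big).
\]
The term $\eta$ contributes $O(\Lambda\lambda^4/K^2)$ in expectation. By (\ref{eq:ch}), each row satisfies
\[
K\int f(x,y)\,d\nu(y)\le2\omega(x),
\]
except with probability $2K^{-12}$. In the term with $1/\ell^*(x)\le2$, the exceptional rows contribute $O(\Lambda K^{-12})$ in expectation. The other rows contribute at most
\[
\frac{2\Lambda}K\int\frac{\omega(x)}{\ell^*(x)}\,d\mu\le\frac{4\Omega\Lambda}K\int\frac{d\mu^*}{\ell^*(x)} .
\]
Given the first look, this has expectation $O(\Omega\Lambda\lambda^4/K^2)$. The term with $1/\ell^*(y)$ is symmetric.

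Averaging over the first look gives
\[
\EE\,\err(A,\hat A)=O(\Delta\lambda^{10}/K^2).
\]
The algorithm reads $O(K\lambda^2)$ lines, which is at most $k$ for a suitable $K=\Theta(k/\log^2k)$. This proves (\ref{eq:two}).

\emph{One look.} Put $\Gamma=1+\max_{a\le k}aw(a)$. At each scale apply Proposition~\ref{p:flag} with uniform $\mu,\nu$ and $\epsilon=\Gamma/a$. Now $g=C_1\Gamma\ge1$, so $\min(E,g)=E$. Define levels as before. Output $H_a$ at entries of level $a\ge1$, and $0$ at entries of level $\frac12$. By (\ref{eq:level}) and Proposition~\ref{p:flag}(c), level $a$ contributes $O(a\lambda^3/K)\cdot O(\lambda\Gamma/a)$, and the lost lines contribute $O(\lambda K^{-11})$ in all. The total is $O(\Gamma\lambda^5/K)$, which proves (\ref{eq:one}) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem 2}\label{s:proof2}

Let $t\in\{1,2\}$ and $\beta<\min(\beta_*,t)$. Then $w(a)=O(a^{-\beta})$, and Theorem~\ref{thm:main} gives $R_t(k)=\tilde O(k^{-\beta})$. Thus $\beta_t\ge\min(\beta_*,t)$. By (\ref{eq:order}), $\beta_1\le\beta_2\le\dots\le\beta_\infty\le\beta_*$. These two facts prove the first claim.

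Now let $\CC$ contain a spike with three entries $c$ and one entry $c+\delta$. By heredity, $\CC$ contains every matrix that equals $c+\delta$ on a product set $I\times J$ and equals $c$ elsewhere. We bound the average error of deterministic algorithms on a random such matrix, which also bounds the worst-case error of randomized ones.

\emph{One look.} Take a $2k\times2k$ matrix. Let $I$ be one uniform row, and let $J$ be a uniform subset of the columns. The cross is fixed in advance, so it misses that row with probability at least $1/2$. In that case at least $k$ unread entries of the row are independent fair choices between $c$ and $c+\delta$. Therefore
\[
R_1(k)\ge\frac12\cdot\frac{k\delta^2}4\cdot\frac1{4k^2}=\frac{\delta^2}{32k}.
\]

\emph{Any number of looks.} Take a $4k\times4k$ matrix, and let $I\times J$ be one uniform entry. Run the algorithm on the constant matrix. It leaves at least $9k^2$ entries unread, and it returns the same output whenever the changed entry is one of them. The corresponding inputs are at mutual Frobenius distance $\sqrt2|\delta|$. So all but at most one of them are at squared distance at least $\delta^2/2$ from that output. Therefore
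\[
R_\infty(k)\ge\frac{9k^2-1}{16k^2}\cdot\frac{\delta^2}2\cdot\frac1{16k^2}\ge\frac{\delta^2}{64k^2}.
\]

Replacing each entry by a constant block gives the same bounds for arbitrarily large matrices. Hence $\beta_1\le1$ and $\beta_\infty\le2$, and the second claim follows from the first. \qed

\section{Proof of Theorem 3}\label{s:proof3}

The cross width enters Section~\ref{s:proof1} only through the weak predictor in Proposition~\ref{p:train}. Suppose that this predictor, and its indicator $\chi$, can be built and evaluated in $\mathrm{poly}(K)$ time. Then training takes $\mathrm{poly}(K)$ time, since it involves only a $K\times K$ matrix. The flags and the weight of a line need $\mathrm{poly}(K)$ evaluations, and so does an entry of $\hat A$. This gives the stated costs. It remains to build the predictor, for any $\epsilon\ge\epsilon_a$.

\emph{Adaptive schemes.} We replace the construction in Proposition~\ref{p:loo}. Run the scheme on $B$ with seed $\xi$. If it asks for row $i$ or column $j$, stop and set $\chi=1$ and $\Phi=0$. Otherwise set $\chi=0$, and let $\Phi$ be its estimate of $B_{ij}$. The entry $B_{ij}$ is never read. The first sum in Proposition~\ref{p:loo} is at most $s^2\epsilon$. Let $b_i$ and $b'_j$ be the probabilities that the uninterrupted scheme reads row $i$ and column $j$. They add up to at most $2a\le s/1000$. The rest of the proof is unchanged.

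\emph{Local schemes.} We establish (\ref{eq:weak}) directly, with $\chi=0$ and $s=\lceil c_1a\lambda\rceil$ for a large constant $c_1$. Draw $s$ entries $(x_i,y_i)$ independently from $\pi$. Form a $2sK\times2sK$ matrix $B\in\CC$. Its rows are $K$ copies of each $x_i$ and $s$ copies of each row of $M$, and its columns are chosen in the same way. Run the scheme on $B$. By locality, its output defines a predictor $h$ on all of $A$.

The total squared error on $B$ is at most $4s^2K^2\epsilon$. Write $\bar E_h(x)$ and $\bar E_h(y)$ for the means of $E_h$ along row $x$ and column $y$ of $M$. Keeping only some terms of the total, and dividing by $K^2$, gives
\[
\sum_{i=1}^s\Big(E_h(x_i,y_i)+s\bar E_h(x_i)+s\bar E_h(y_i)\Big)\le4s^2\epsilon .
\]
An entry that is not served contributes more than $s\rho=10^5s\epsilon$. So at most a fraction $4\cdot10^{-5}$ of the drawn entries are not served.

Given $M$, there are at most $K^{O(a)}$ possible predictors, since each is specified by at most $2a$ lines of $M$ and a message. Apply Hoeffding's inequality and a union bound, with $c_1$ large. With probability at least $0.999$, for every one of these predictors, the $\pi$-mass of the entries not served exceeds their sampled fraction by at most $0.002$. Hence
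\[
\EE\,\pi(\text{entries not served})\le0.001+0.002+4\cdot10^{-5}\le1/255 .
\]

Boosting proceeds as before, with $C_1$ replaced by $O(\lambda)$ because $s=O(a\lambda)$. In Proposition~\ref{p:flag}, let $\kappa$ record the $T$ messages as well as the selected lines. We still have $n_0=O(a\lambda)$ and $\ln|\mathcal K|=O(a\lambda^2)$. Both final bounds are linear in $C_1$, so each grows by one factor of $\log k$. This completes the proof of Theorem~\ref{thm:time}. \qed

\end{document}
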